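# Sharp Limits on the Error in Phase Transition Computations Beyond the Gaussian Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical dimension is the mean squared distance from a Gaussian vector to the cone generated by a subdifferential. In computations, the cone is replaced by the best single dilation of the subdifferential. Daei, Haddadi, Amini and Lotz bounded the resulting error by $O(\beta\omega+\beta^2)$, where $\omega$ is the width of the descent cone and $\beta\ge1$ is a shape parameter. We determine how far this estimate extends to other random vectors, and when it can be lowered to a constant.

For i.i.d. centered entries of unit variance, the estimate holds with a constant depending only on the law if and only if the tails satisfy an explicit third-moment condition. For densities proportional to $e^{-|s/b|^\alpha}$, this means $\alpha\ge2/3$. For Rademacher entries, an explicit $\ell_1$-analysis norm has error of order $\omega\asymp\sqrt n$, so the estimate is attained. For every square-integrable random vector, the worst-case error is comparable to the largest variance of a 1-Lipschitz function. In the i.i.d. case it converges to exactly the Poincaré constant of the law. All the lower bounds come from norms with $\beta=1$.

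**Index Terms:** statistical dimension, error estimate, lower bounds, $\ell_1$-analysis, Poincaré inequality.

## I. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and suppose that $x$ does not minimize $f$. We call such a pair $(f,x)$ *admissible*, and write $K=\partial f(x)$ and $\mathcal C=\operatorname{cone}(K)$. For a random vector $\xi$ with $\mathbb E\|\xi\|^2<\infty$, define
$$
\delta=\mathbb E\operatorname{dist}^2(\xi,\mathcal C),\qquad \omega=\mathbb E\operatorname{dist}(\xi,\mathcal C),
$$
$$
U_\delta=\inf_{t\ge0}\mathbb E\operatorname{dist}^2(\xi,tK),\qquad E_\delta=U_\delta-\delta\ge0 .
$$
For standard Gaussian $\xi$, the number $\delta$ is the statistical dimension of the descent cone. It locates the number of Gaussian measurements at which minimizing $f$ begins to recover $x$ [2], [3]. The surrogate $U_\delta$, which goes back to Stojnic [4], is what one usually calculates. Daei, Haddadi, Amini and Lotz [1] control the difference by
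$$
E_\delta\le C(\beta\omega+\beta^2),\tag{1}
$$
where $\beta\ge1$ depends only on $K$. Three questions arise.

1. For which laws of $\xi$ is (1) true?
2. Is the order $\omega$ ever attained in the most favorable case $\beta=1$?
3. When can (1) be replaced by a constant, and what is the best constant?

### A. Motivation

The Gaussian law enters the argument of [1] through concentration inequalities, while the quantities above also occur for other laws.

One example is denoising $x+\sigma\xi$ with the penalty $\sigma tf$. As $\sigma\to0$, the error divided by $\sigma$ tends to the residual of the projection of $\xi$ onto $tK$. Under the constraint $f\le f(x)$, the set $tK$ is replaced by $\mathcal C$. These deterministic expansions underlie the Gaussian risk formulas of Oymak and Hassibi [7]. Thus $E_\delta$ is the small-noise cost of using the best fixed penalty instead of knowing $f(x)$. Another example is the analysis of non-Gaussian measurements [8], where $\xi$ is a normalized signed sum of the measurement vectors.

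### B. Contributions

In items 1, 2 and 4, the entries of $\xi$ are i.i.d., centered and of unit variance.

1. *The exact range of validity of (1).* We give a necessary and sufficient tail condition (Theorem 1). When it holds, $\beta$ can be removed. When it fails, square analysis operators with $\beta=1$ violate (1) for every $C$.
2. *An example attaining (1).* For Rademacher entries, an analysis operator with $2n-2$ rows has $\beta=1$ and $E_\delta\ge\sqrt n/30$ for large $n$ (Proposition 1).
3. *A lower bound for every square-integrable law.* Any 1-Lipschitz function with large variance forces a norm with a comparably large error (Theorem 2).
4. *The best dimension-free constant.* It equals the Poincaré constant of one entry (Theorem 3).

The errors that grow with $n$ occur for non-Gaussian $\xi$. They do not contradict the Gaussian theorems of [1], [2]. We make no claim about the location of the phase transition for non-Gaussian measurement matrices.

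### C. Notation

The Euclidean norm is $\|\cdot\|$. For a set $A$, we write $d_A$ for the distance, $P_A$ for the projection and $h_A$ for the support function. In our constructions the first coordinate has index $0$, with unit vector $e_0$. The letter $X$ denotes a real random variable with mean $0$ and variance $1$. The constant $C$ may change from line to line and may depend on the law of $X$, but not on $n$, $f$ or $x$.

We often use this consequence of the Cauchy–Schwarz inequality:
$$
\mathbb P(Y=0)\ge p\quad\Longrightarrow\quad \mathbb EY^2\le p^{-1}\operatorname{Var}Y.\tag{2}
$$

### D. Outline

Section II collects geometric facts, and Section III recalls the known estimates. Section IV tests them on Rademacher vectors. Section V states the main theorems, and Section VI applies them to familiar laws. The theorems are proved in the appendices.

## II. Convex Geometry

### A. Dilations of the subdifferential

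For an admissible pair, $K$ is compact and convex, and $0\notin K$. By convex duality,
$$
\Phi(u,t):=d_{tK}^2(u)=\max_r\{2\langle u,r\rangle-\|r\|^2-2t\,h_K(r)\}.\tag{3}
$$
So $\Phi$ is jointly convex. It tends to infinity with $t$. The unique maximizer is $r=u-P_{tK}u$, and
$$
\partial_t\Phi(u,t)=-2h_K(r),\qquad \langle u,r\rangle=\|r\|^2+t\,h_K(r),\tag{4}
$$
with a right derivative at $t=0$.

The sets $K_t^-=\bigcup_{0\le s\le t}sK$ and $K_t^+=\bigcup_{s\ge t}sK$ are closed and convex. Put $G_t^\pm=d_{K_t^\pm}^2-d_{\mathcal C}^2$. By convexity in $t$, at each $u$ one of $G_t^\pm(u)$ is zero and the other equals $\Phi(u,t)-d^2_{\mathcal C}(u)$.

### B. Nested sets

**Lemma 1.** *Let $A\subset A'$ be nonempty closed convex sets, and let $G=d_A^2-d_{A'}^2$. Then $G(u)\ge\|P_Au-P_{A'}u\|^2$, and $\sqrt G$ is 1-Lipschitz.*

*Proof.* The inequality is the obtuse-angle property of $P_{A'}$, applied to $P_Au\in A'$. Since $\nabla G=2(P_{A'}-P_A)$, it gives $\|\nabla\sqrt{G+\varepsilon}\|\le1$ for every $\varepsilon>0$. ∎

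### C. Norms with a prescribed subdifferential

Following [1], take $z_0\ne0$ with $\langle z-z_0,z_0\rangle=0$ for all $z\in K$. Let $z_1$ be the shortest vector of $K$, and set $\beta=\|z_1\|/\|z_0\|\ge1$. The value $\beta=1$ is available exactly when $z_0$ can be chosen in $K$. This is the *weak decomposability* condition of [5].

Let $W(\xi)$ be the supremum of $E_\delta$ over all admissible pairs. Let $W_1(\xi)$ be the supremum over those in which $f$ is a norm and $\beta=1$.

**Lemma 2.** *Let $K=\{\gamma\}\times B$, where $\gamma>0$ and $B\ni0$ is closed and convex, possibly unbounded. Then the error $E_\delta$ computed from $K$ is at most $W_1(\xi)$.*

*Proof.* If $B$ is bounded, the norm $\max\{h_K(u),h_K(-u),\gamma\|u\|/2\}$ equals $h_K$ near $e_0$. Its subdifferential at $e_0$ is $K$, and $z_0=z_1=\gamma e_0$. In general, intersect $B$ with balls of increasing radius. Truncation cannot decrease $U_\delta$, and the truncated values of $\delta$ converge to $\delta$ by dominated convergence. ∎

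## III. Related Work on Error Estimates

The following results assume that $\xi$ is standard Gaussian.

**Result 1** ([2, Theorem 4.3]). *If $f$ is a norm and $x\neq0$, then*
$$
E_\delta\le\widehat E_p:=\frac{2\sup_{z\in K}\|z\|}{f(x/\|x\|)} .
$$

**Result 2** ([5, Proposition 1], in the form recorded in [1]). *Under weak decomposability, $\inf_t\mathbb E\,d_{tK}(\xi)\le\omega+6$.*

**Result 3** ([1, Theorem 2], with its free parameters fixed). *Whenever $\beta$ is defined, (1) holds with an absolute constant.*

### A. Explanations

Result 2 covers one-dimensional total variation [6]. Result 3 was designed for $\ell_1$-analysis, where weak decomposability may fail and $\widehat E_p$ may be very large. None of the three bounds the error from below, and we know of no earlier characterization of the laws for which such estimates hold.

The closest probabilistic results concern dimension-free concentration of product measures. For arbitrary sets, it is equivalent to a Poincaré inequality, by Gozlan, Roberto and Samson [11]. We borrow their idea of detecting the Poincaré constant through the central limit theorem. For convex sets, it is equivalent to the tails being halved over steps of constant length, by Bobkov and Götze [10]; see also [12, Theorem 1.5]. Both properties force exponential tails, and we show that (1) needs less.

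Our Lemma 4 is a variable-step version of the discrete inequalities in [10]. Lemma 6 adapts Talagrand's convex distance [13], treated by the variance method of [14].

## IV. A Study of the Existing Estimates

Let $n=k+2$ and $\gamma^2=2\sqrt k$. On $\mathbb R\times\mathbb R^k\times\mathbb R$, define
$$
f(u_0,y,w)=\big|\gamma u_0-4\sqrt k\,w\big|+\Big|\sum_i y_i\Big|+2\sum_i\Big(\Big|y_i-\frac w{\sqrt k}\Big|+\Big|y_i+\frac w{\sqrt k}\Big|\Big).
$$
This is $\|\Omega\cdot\|_1$ for an injective matrix $\Omega$ with $2n-2$ rows.

**Proposition 1.** *Let $x=e_0$, and let $\xi$ be uniform on $\{-1,1\}^n$. Then $\beta=1$ and $\widehat E_p=O(n^{1/4})$. For all large $n$,*
$$
E_\delta\ge\sqrt n/30\ge\omega/30 .
$$

*Proof.* Near $e_0$ we have $f=\gamma u_0+h(y,w)$, where
$$
h(y,w)=\Big|\sum_iy_i\Big|+4\sum_i\Big(\max\Big\{|y_i|,\frac{|w|}{\sqrt k}\Big\}-\frac w{\sqrt k}\Big)\ge0 .
$$
Hence $K=\{\gamma\}\times B$ with $h_B=h$ and $0\in B$, so $\beta=1$. Also $\sup_K\|z\|=O(\sqrt k)$ and $f(e_0)=\gamma$, which bounds $\widehat E_p$.

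Write $\xi=(\xi_0,\eta,\zeta)$ and $Z=k^{-1/2}\sum_i\eta_i$. Apply (3) to $B$ with the test vector $r=(\eta,\sqrt k)/2$, for which $h(r)=\sqrt k|Z|/2$. This gives
$$
U_\delta\ge\min_t\Big\{1+\gamma^2t^2+\frac k2-t\sqrt k\,\mathbb E|Z|\Big\}=1+\frac k2-\frac{\sqrt k}8(\mathbb E|Z|)^2 .
$$

The formula for $h$ shows that $(c+\sigma\mathbf 1,-\|c\|_1/\sqrt k)\in B$ whenever $\|c\|_\infty\le4$ and $|\sigma|\le1$. For $t\in[1/6,1/2]$, take $\sigma=\operatorname{sgn}Z$ and $tc=\eta/2-t\sigma\mathbf 1$. We obtain
$$
\big(\eta/2,\ t|Z|-\sqrt k/2\big)\in tB .
$$
Choose $4t$ to be the point of $I=[2/3,2]$ nearest to $|Z|$. Since $\xi_0$ and $\zeta$ are centered and independent of $\eta$,
$$
\delta\le\frac k2+\frac94+\sqrt k\,\mathbb E(2t^2-t|Z|)=\frac k2+\frac94+\frac{\sqrt k}8\,\mathbb E\big[d_I^2(|Z|)-Z^2\big].
$$
Subtracting,
$$
E_\delta\ge\frac{\sqrt k}8\Big(\operatorname{Var}|Z|-\mathbb E\,d_I^2(|Z|)\Big)-\frac54 .
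$$
The variable $Z$ has bounded fourth moment and converges in law to a standard normal $g$. We have $\operatorname{Var}|g|>0.363$, $\mathbb E(2/3-|g|)_+^2<0.079$ and $\mathbb E(|g|-2)_+^2<0.012$. The bracket therefore has a limit above $0.272>8/30$. Finally, $\omega\le\sqrt n$. ∎

So Result 1 does not extend to Rademacher vectors, even up to a constant. Theorem 1 shows that Result 3 does extend, and Proposition 1 shows that its order is then optimal.

## V. Main Results

**Theorem 1.** *Let $\xi$ have i.i.d. entries distributed as $X$, where $\mathbb EX=0$ and $\mathbb EX^2=1$. The following are equivalent.*

*(a) There is $C$ such that $E_\delta\le C(1+\omega)$ for all $n$ and all admissible pairs.*

*(b) There is $C$ such that $E_\delta\le C(1+\omega)$ for all $n$, whenever $f=\|\Omega\cdot\|_1$ with $\Omega$ square and invertible, $x\ne0$ and $\beta=1$.*

*(c) There is $C'$ such that, for both signs and all $s\ge0$,*
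$$
\mathbb E(\pm X-s)_+^3\le C'(1+s)\,\mathbb P(\pm X>s).\tag{5}
$$

Proof. See Appendices A–C.

**Remark 1.** Statement (a) implies (1), and (1) implies (b). Hence (5) also characterizes the validity of (1). When (5) fails, no change in the dependence on $\beta$ can repair the estimate.

The next theorem needs no independence. Let
$$
S(\xi)=\sup\{\operatorname{Var}F(\xi):F\text{ is 1-Lipschitz on }\mathbb R^n\}
$$
be the spread constant of Alon, Boppana and Spencer [9].

**Theorem 2.** *For every random vector $\xi$ with $\mathbb E\|\xi\|^2<\infty$,*
$$
2^{-10}S(\xi)\le W_1(\xi)\le W(\xi)\le S(\xi).
$$

Proof. See Appendix D.

**Remark 2.** The main content is the first inequality. The last one is elementary and shows that the lower bound has the right order. In particular, restricting to $\beta=1$ reduces the worst-case error by at most an absolute factor, whatever the law.

Let $C_P(X)\in[1,\infty]$ be the least constant with $\operatorname{Var}\varphi(X)\le C_P\,\mathbb E\varphi'(X)^2$ for all $\varphi\in C_c^\infty(\mathbb R)$. We set $C_P=\infty$ if there is none.

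**Theorem 3.** *Let $\xi^{(n)}\in\mathbb R^n$ have i.i.d. entries distributed as $X$, where $\mathbb EX=0$ and $\mathbb EX^2=1$. Then*
$$
\lim_{n\to\infty}W_1(\xi^{(n)})=\sup_nW(\xi^{(n)})=C_P(X).
$$

Proof. See Appendix E.

**Corollary 1.** *In the setting of Theorem 3, suppose that $X$ satisfies (5) and has disconnected support. Then $W_1(\xi^{(n)})\asymp W(\xi^{(n)})\asymp\sqrt n$ as $n\to\infty$, with constants depending on the law.*

*Proof.* The upper bound follows from Theorem 1 and $\omega\le\sqrt n$. For the lower bound, take a gap of length $g$ in the support, and let $N(u)$ count the coordinates of $u$ to its right. On the support of $\xi^{(n)}$ we have $\|u-u'\|^2\ge g^2|N(u)-N(u')|$. So
$$
F=g\operatorname{sgn}(N-\mathbb EN)\sqrt{|N-\mathbb EN|/2}
$$
is 1-Lipschitz there, and it has a 1-Lipschitz extension to $\mathbb R^n$. By the central limit theorem, $n^{-1/4}F(\xi^{(n)})$ has a nondegenerate limit law. Hence $\liminf n^{-1/2}S(\xi^{(n)})>0$, and Theorem 2 applies. ∎

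## VI. Examples

All laws in the table are centered and scaled to unit variance. The three finite values are classical Poincaré constants.

| Law of the entries | Is (1) valid? | Worst-case error as $n\to\infty$ |
|---|---|---|
| Gaussian | yes | tends to $1$ |
| Uniform | yes | tends to $12/\pi^2$ |
| Laplace | yes | tends to $2$ |
| Rademacher, binomial, Poisson | yes | of order $\sqrt n$ |
| Density $\propto e^{-\lvert s/b\rvert^\alpha}$, $2/3\le\alpha<1$ | yes | unbounded |
| Density $\propto e^{-\lvert s/b\rvert^\alpha}$, $0<\alpha<2/3$ | no | unbounded |
| Student, with finite variance | no | unbounded |

For the densities with exponent $\alpha<1$, we have $\mathbb E[(X-s)^3\mid X>s]\asymp s^{3(1-\alpha)}$ as $s\to\infty$. So (5) holds exactly when $\alpha\ge2/3$.

## VII. Conclusion

For i.i.d. centered entries of unit variance, the estimate of [1] falls into one of three regimes. Under a Poincaré inequality, it can be replaced by $C_P(X)$ and by no smaller constant. Under (5) without a Poincaré inequality, it remains true but the error is unbounded, and a gap in the support makes its order optimal. Without (5), it is false. We have not determined the growth rate of the error for every law in the middle regime. Theorem 2 reduces that question to evaluating the spread constant.

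## Appendix A: Proof of Theorem 1, Necessity

Clearly (a) implies (b). We show that (b) implies (c). Put $\ell(s)=(1+|s|)^{1/3}$.

**Lemma 3.** *Condition (5) for the right tail holds if and only if, for some $c\ge1$,*
$$
\mathbb P(X>s+c\,\ell(s))\le\tfrac12\mathbb P(X>s)\quad\text{for all }s\ge0.\tag{6}
$$
*In that case $X_+$ has moments of all orders.*

*Proof.* Markov's inequality gives (6) from (5). Conversely, set $s_0=s$ and $s_{j+1}=s_j+c\,\ell(s_j)$. Then
$$
s_j-s\le cj\,\ell(s_j)\le cj\big(\ell(s)+(s_j-s)^{1/3}\big),
$$
so $s_j-s\le Cj^{3/2}\ell(s)$. Also $\mathbb P(X>s_j)\le2^{-j}\mathbb P(X>s)$. Summing over $j$ gives (5) and the moment claim. ∎

Suppose that (c) fails. After replacing $(X,x)$ by $(-X,-x)$ if necessary, it fails for the right tail. Fix any $c\ge1$. By Lemma 3 there is $s\ge0$ such that, with $L=c\,\ell(s)$ and $p=\mathbb P(X>s)$,
$$
\mathbb P(X>s+2L)>p/2 .
$$
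Chebyshev's inequality gives $0<p<1/2$. Let $k=\lfloor1/(2p)\rfloor$, so that $1/4\le kp\le1/2$. Set
$$
t_*=s+L,\qquad t'=s+L/2,\qquad m=k\,\mathbb E(X-t_*)_+\ge L/8 .
$$
Since $\mathbb EX^2<\infty$, we can choose $M\ge1$ so large that
$$
m':=kM\,\mathbb E(-X-Mt_*)_+\le m,\qquad k\,\mathbb P(X<-Mt')\le1/6 .
$$
Let $\gamma^2=(m+m')/t_*$, and define on $\mathbb R^{k+1}$
$$
f(u)=\Big|\gamma u_0+\frac{1-M}2\sum_{i=1}^ku_i\Big|+\frac{1+M}2\sum_{i=1}^k|u_i| .
$$
The analysis operator is square and invertible. At $x=e_0$ we have $K=\{\gamma\}\times[-M,1]^k$, so $\beta=1$ and
$$
\Phi(\xi,t)=(\xi_0-\gamma t)^2+\sum_{i=1}^k\big[(\xi_i-t)_+^2+(-\xi_i-Mt)_+^2\big].
$$
The derivative of $\mathbb E\Phi(\xi,t)$ at $t_*$ is $2(\gamma^2t_*-m-m')=0$, so $t_*$ attains $U_\delta$.

With probability at least $1/3$, all of $\xi_1,\dots,\xi_k$ lie in $[-Mt',t']$. This event is independent of $\xi_0$. Using $t'$ on this event and $t_*$ off it, we get
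$$
E_\delta\ge\tfrac13\gamma^2(t_*^2-t'^2)\ge mL/6 .
$$
On the other hand,
$$
\omega\le\mathbb E\sqrt{\Phi(\xi,t_*)}\le1+\gamma t_*+m+m'\le1+\sqrt{2mt_*}+2m .
$$
Now $m\ge L/8$, $L\ge c$ and $t_*/L^3\le c^{-3}+c^{-2}$. Therefore
$$
\frac{1+\omega}{E_\delta}\le\frac{96}{L^2}+24\sqrt{\frac{t_*}{L^3}}+\frac{12}L=O(1/c).
$$
As $c$ is arbitrary, (b) fails. ∎

## Appendix B: Proof of Theorem 1, Sufficiency

Assume (c). The next three lemmas hold under this assumption and are proved in Appendix C.

**Lemma 4.** *There are $c_1,C_1$, depending only on the law of $X$, such that every continuous $F$ with $\mathbb EF(\xi)^2<\infty$ satisfies*
$$
\operatorname{Var}F(\xi)\le C_1\,\mathbb E\sum_i(\Delta_iF(\xi))^2,\qquad \Delta_iF(u):=F(u)-\min_{|v|\le c_1\ell(u_i)}F(u+ve_i).
$$

Write $\|r\|_u^2=\sum_i\ell(u_i)^2r_i^2$.

**Lemma 5.** *If $A\neq\emptyset$ is closed and convex and $r=\xi-P_A\xi$, then*
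$$
\mathbb E\|r\|_\xi^2\le C\,\mathbb E\big(\langle\xi,r\rangle+\|r\|^2\big).
$$

**Lemma 6.** *If $A$ is closed and convex and $\mathbb P(\xi\in A)\ge1/4$, there is a function $D\ge0$ with $\mathbb ED(\xi)^2\le C$ such that*
$$
\langle u,r\rangle-h_A(r)\le D(u)\|r\|_u\quad\text{for all }u,r .
$$

**Proof sketch.** Lemma 5 is useful when $\mathbb E\langle\xi,r\rangle\le\mathbb E\|r\|^2$. This holds for sets that are stable under enlarging dilations, and also for the optimal dilation of $K$. The first case gives a fixed $\tau$ for which $\Phi(\xi,\tau)\le\delta+C(1+\sqrt\delta)$ with probability $1/4$. The second case, with Lemma 6, transfers this bound to $U_\delta$.

*Step 1: a variance bound.* Let $A$ be closed and convex, with $\lambda A\subset A$ for all $\lambda\ge1$. Then $2P_A\xi\in A$, so $\langle r,P_A\xi\rangle\le0$ and $\langle\xi,r\rangle\le\|r\|^2$. Convexity gives $\Delta_id_A^2(\xi)\le2c_1\ell(\xi_i)|r_i|$. Lemmas 4 and 5 yield
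$$
\operatorname{Var}d_A^2(\xi)\le C\,\mathbb E\,d_A^2(\xi).\tag{7}
$$
This applies to $\mathcal C$ and to every $K_t^+$. In particular, if $\delta>0$,
$$
\delta-\omega^2\le\mathbb E\big(d_{\mathcal C}(\xi)-\sqrt\delta\big)^2\le\delta^{-1}\operatorname{Var}d^2_{\mathcal C}(\xi)\le C .
$$
So it suffices to prove $E_\delta\le C(1+\sqrt\delta)$.

*Step 2: a dilation that is often good.* Let $t_\xi$ be the smallest minimizer of $\Phi(\xi,\cdot)$, and let $\tau$ be a median of $t_\xi$. The variable $G=G_\tau^+(\xi)$ vanishes when $t_\xi\ge\tau$. By (2) and (7),
$$
(\mathbb EG)^2\le2\operatorname{Var}G\le C(\delta+\mathbb EG).
$$
Hence $d^2_{K_\tau^+}(\xi)$ has mean at most $\delta+C(1+\sqrt\delta)$. By (7), its variance is at most $C(1+\delta)$. By Chebyshev's inequality, it is at most
$$
m:=\delta+C(1+\sqrt\delta)
$$
with probability at least $3/4$. It equals $\Phi(\xi,\tau)$ when $t_\xi\le\tau$. Thus the closed convex set $A=\{u:\Phi(u,\tau)\le m\}$ has probability at least $1/4$.

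*Step 3: the optimal dilation.* Let $t_*$ minimize $J(t)=\mathbb E\Phi(\xi,t)$, and put $r=\xi-P_{t_*K}\xi$. By (4), $J'(t_*)=-2\mathbb Eh_K(r)$. Optimality gives $t_*J'(t_*)=0$ and $(\tau-t_*)J'(t_*)\ge0$. The first relation and (4) show that $\mathbb E\langle\xi,r\rangle=U_\delta$. So $\mathbb E\|r\|_\xi^2\le CU_\delta$ by Lemma 5.

Use this $r$ as a test vector in (3) for $\Phi(a,\tau)$, and take the supremum over $a\in A$:
$$
\begin{aligned}
m&\ge2h_A(r)-\|r\|^2-2\tau h_K(r)\\
&=\Phi(\xi,t_*)-2\big(\langle\xi,r\rangle-h_A(r)\big)-2(\tau-t_*)h_K(r).
\end{aligned}
$$
Take expectations. Lemma 6 and the Cauchy–Schwarz inequality give $m\ge U_\delta-C\sqrt{U_\delta}$. Hence $U_\delta\le m+C(1+\sqrt m)\le\delta+C(1+\sqrt\delta)$. ∎

## Appendix C: Proofs of Lemmas 4–6

*Proof of Lemma 4.* By tensorization of the variance [14, Theorem 3.1], it suffices to treat $n=1$. Choose $c$ so that (6) holds for both tails. Let $s_0=0$ and $s_{j+1}=s_j+c\,\ell(s_j)$. Partition the line into $I_0=[-s_1,s_1]$, $I_j=(s_j,s_{j+1}]$ and $I_{-j}=-I_j$ for $j\ge1$.

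Put $p_j=\mathbb P(X\in I_j)$. By (6), $p_0\ge1/2$ and $p_i\ge\frac12\mathbb P(X>s_i)$ for $i\ge1$. Therefore
$$
p_j\le2^{1-(j-i)}p_i\qquad(0\le i\le j),\tag{8}
$$
and likewise on the negative side.

The function $\ell$ varies by a bounded factor over two adjacent intervals. So there is $c_1$ such that any $u,v$ in equal or adjacent intervals satisfy $|u-v|\le c_1\min\{\ell(u),\ell(v)\}$. For such points,
$$
|F(u)-F(v)|\le\Delta F(u)+\Delta F(v).
$$
For $p_j>0$, let $a_j=\mathbb E[\Delta F(X)\mid X\in I_j]$. Let $\bar F=\mathbb E[F(X)\mid X\in I_0]$. Chain from $u\in I_j$ through one conditional sample from each of $I_j,\dots,I_0$, and average. For $j\ge0$ this gives
$$
|F(u)-\bar F|\le\Delta F(u)+2\sum_{i=0}^ja_i .
$$
By (8), Young's convolution inequality and Jensen's inequality,
$$
\sum_{j\ge0}p_j\Big(\sum_{i=0}^ja_i\Big)^2\le\sum_{j\ge0}\Big(\sum_{i=0}^j2^{(1-j+i)/2}\sqrt{p_i}\,a_i\Big)^2\le C\,\mathbb E(\Delta F(X))^2 .
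$$
The negative side is identical. Thus $\mathbb E(F(X)-\bar F)^2\le C_1\mathbb E(\Delta F(X))^2$. ∎

*Proof of Lemma 5.* The map $u\mapsto u-P_Au$ is monotone and 1-Lipschitz. So $r_i$ is a nondecreasing 1-Lipschitz function of $\xi_i$ when the other entries are fixed. It suffices to prove, for every such function $g$, that
$$
\mathbb E\,\ell(X)^2g(X)^2\le C\,\mathbb E\big[Xg(X)+g(X)^2\big].\tag{9}
$$
Put $\rho=g-g(0)$. Since $X$ is centered, $\mathbb EXg(X)=\mathbb EX\rho(X)\ge\mathbb E\rho(X)^2$. Hence $g(0)^2\le2\mathbb Eg(X)^2+2\mathbb EXg(X)$. As $\mathbb E\ell(X)^2<\infty$, it remains to bound $\mathbb E\ell(X)^2\rho(X)^2$.

For $u\ge s\ge0$, Young's inequality gives $\ell(u)^2(u-s)\le2u+(u-s)^3$. Whenever $\mathbb P(X>s)>0$,
$$
\mathbb E[X\mid X>s]\ge\max\{s,\mathbb E[X\mid X>0]\}\ge(1+s)/C .
$$
Together with (5), these bounds show that
$$
\mathbb E\,\ell(X)^2(X-s)_+\le C\,\mathbb E[X;X>s].
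$$
For $u\ge0$,
$$
\rho(u)^2=2\int_0^u\rho'(s)(\rho(u)-\rho(s))\,ds\le2\int_0^u\rho'(s)(u-s)\,ds .
$$
By Fubini's theorem,
$$
\mathbb E[\ell(X)^2\rho(X)^2;X>0]\le C\int_0^\infty\rho'(s)\,\mathbb E[X;X>s]\,ds=C\,\mathbb E[X\rho(X);X>0].
$$
The same argument on the negative half-line completes (9). ∎

*Proof of Lemma 6.* For $M\ge1$, let $w(s)=(M+|s|)^{1/3}$ and $\varepsilon=c_1M^{-2/3}$. Define
$$
\begin{aligned}
F(u)&=\min_{a\in A}\Big(\sum_i\frac{(u_i-a_i)^2}{w(u_i)^2}\Big)^{1/2}\\
&=\max\Big\{\langle u,q\rangle-h_A(q):\sum_iw(u_i)^2q_i^2\le1\Big\}.
\end{aligned}
$$
This function is continuous and at most $d_A$. Let $q$ attain the maximum at $u$, and put $b_i=w(u_i)|q_i|$, so that $\sum_ib_i^2\le1$.

Suppose $u'$ differs from $u$ only in coordinate $i$, by at most $c_1\ell(u_i)$. Then $w(u_i')^2\le(1+\varepsilon)w(u_i)^2$, so $q/(1+\varepsilon b_i^2)$ is feasible at $u'$. Consequently
$$
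(1+\varepsilon b_i^2)F(u')\ge F(u)-c_1b_i ,
$$
which gives $\Delta_iF(u)\le b_i(c_1+\varepsilon F(u))$. By (2) and Lemma 4,
$$
\mathbb EF(\xi)^2\le4\operatorname{Var}F(\xi)\le8C_1\big(c_1^2+\varepsilon^2\,\mathbb EF(\xi)^2\big).
$$
Choose $M$ so that $8C_1\varepsilon^2\le1/2$. Then $\mathbb EF(\xi)^2\le C$. Since $w\le M^{1/3}\ell$, we may take $D=M^{1/3}F$. ∎

## Appendix D: Proof of Theorem 2

*Upper bound.* Let $H_t=\sqrt{G_t^-}-\sqrt{G_t^+}$, so that $H_t^2=\Phi(\cdot,t)-d_{\mathcal C}^2$. Its positive and negative parts are 1-Lipschitz by Lemma 1. A segment joining points of opposite sign contains a zero, so $H_t$ is itself 1-Lipschitz.

The function $t\mapsto\mathbb EH_t(\xi)$ is continuous by dominated convergence, and it is nonnegative at $0$. It tends to $-\infty$, since $G_t^-(u)\le\|u\|^2$ and $G_t^+(u)\uparrow\infty$. At a zero $t$ of this function, $E_\delta\le\operatorname{Var}H_t(\xi)\le S(\xi)$.

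**Proof sketch of the lower bound.** Singleton subdifferentials control the covariance of $\xi$. This leaves two directions that carry little noise. We use them to encode the distance to an arbitrary, possibly nonconvex, cone as an optimal dilation parameter. Such distances control all Lipschitz functions.

Write $w=\sqrt{W_1(\xi)}$, and let $\operatorname{sd}$ denote standard deviation.

*Step 1: the covariance.* Let $e$ be a unit vector and $Y=\langle\xi,e\rangle$, with the sign chosen so that $\mathbb EY\ge0$. Take the Euclidean norm at $x=\pm e$, so that $K=\{\pm e\}$ and $\beta=1$. The two errors are $\operatorname{Var}Y-\mathbb EY_-^2$ and $\mathbb EY_-^2$. Hence $\operatorname{Var}Y\le2w^2$.

If $n\le2$, then $S(\xi)\le\mathbb E\|\xi-\mathbb E\xi\|^2\le4w^2$, and we are done. Otherwise, rotate so that $\xi=(\zeta,\eta)\in\mathbb R^2\times\mathbb R^{n-2}$ with $\mathbb E\zeta=0$. Then $\mathbb E\|\zeta\|^2\le4w^2$.

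*Step 2: encoding a cone.* Let $A\subset\mathbb R^{n-2}$ be a closed cone containing $0$, not necessarily convex. For $y\ne0$, define $\theta(y)\in[0,\pi/2]$ by $\sin\theta(y)=d_A(y)/\|y\|$. This is the angle from $y$ to $A\setminus\{0\}$, capped at $\pi/2$. So $|\theta(y)-\theta(y')|$ is at most the angle between $y$ and $y'$.

The map $V(y)=\|y\|(\sin\theta(y),\cos\theta(y))$, with $V(0)=0$, therefore satisfies
$$
\|V(y)\|=\|y\|,\qquad\langle V(y),V(y')\rangle\ge\langle y,y'\rangle .
$$
Consider the closed convex cone
$$
Q=\{q:\ q_0\ge0,\ \langle q,(-V(y),y)\rangle\le0\text{ for all }y\}.
$$
It contains $e_0$ and every $(V(y),y)$. Its slice $K=Q\cap\{q_0=1\}$ has the form required by Lemma 2, and $\overline{\operatorname{cone}}(K)=Q$. The identity
$$
(0,y)=\tfrac12(V(y),y)+\tfrac12(-V(y),y)
$$
is an orthogonal decomposition into a point of $Q$ and a point of its polar. So $P_Q(0,y)=\frac12(V(y),y)$, whose first coordinate is $d_A(y)/2$.

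By Lemma 1, $(d_{tK}^2-d_Q^2)^{1/2}$ is 1-Lipschitz and is at least $|t-d_A(y)/2|$ at $(0,y)$. Taking $L^2$ norms at $\xi$ and minimizing over $t$, we get $w\ge\frac12\operatorname{sd}d_A(\eta)-2w$. Thus
$$
\operatorname{sd}d_A(\eta)\le6w\quad\text{for every closed cone }A.\tag{10}
$$

*Step 3: all Lipschitz functions.* Let $F$ be 1-Lipschitz on $\mathbb R^{n-2}$, and let $R=\mathbb E\|\eta\|$. We claim that $\operatorname{sd}F(\eta)\le30w$, and may assume $R>0$.

Let $m$ be a median of $F(R\eta/\|\eta\|)$, using a fixed direction when $\eta=0$. Let $A_\pm$ be the cones generated by the nonempty compact sets
$$
\{y:\|y\|=R,\ \pm(F(y)-m)\ge0\}.
$$
Each contains $\eta$ with probability at least $1/2$. By (2) and (10), $\mathbb E\,d_{A_\pm}^2(\eta)\le72w^2$.

The cone $A_\pm$ contains a point of norm $\|\eta\|$ within $2d_{A_\pm}(\eta)$ of $\eta$. To see this, rescale a nearest point, or take any point of that norm if the nearest point is $0$. Rescaling once more to norm $R$ gives
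$$
|F(\eta)-m|\le2\max_\pm d_{A_\pm}(\eta)+\big|\|\eta\|-R\big| .
$$
The first term has $L^2$ norm at most $24w$. The second has $L^2$ norm at most $6w$, by (10) with $A=\{0\}$. This proves the claim.

Restoring $\zeta$ adds at most $2w$ to the standard deviation of a 1-Lipschitz function. Hence $S(\xi)\le(32w)^2$. ∎

## Appendix E: Proof of Theorem 3

The Poincaré inequality extends to smooth Lipschitz functions by a cutoff, and it tensorizes. After mollification, this gives $S(\xi^{(n)})\le C_P(X)$. So $W(\xi^{(n)})\le C_P(X)$ by Theorem 2.

Appending a zero coordinate to $K$ leaves $E_\delta$ unchanged, so $W_1(\xi^{(n)})$ is nondecreasing. Call its limit $W_\infty$. Fix $\varphi\in C_c^\infty(\mathbb R)$ and $\gamma>0$. Put $\sigma^2=\operatorname{Var}\varphi(X)$, $v=\mathbb E\varphi'(X)^2$ and $\kappa=\gamma^2+v$. It suffices to prove
$$
W_\infty\ge\sigma^2/\kappa .\tag{11}
$$

**Proof sketch.** We build $K$ so that the part of $\Phi(\xi,t)$ depending on $t$ behaves like $\kappa t^2-2tZ$, where $\operatorname{Var}Z\approx\sigma^2$. Choosing $t$ after seeing $Z$ then gains $\sigma^2/\kappa$.

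*Step 1: the construction.* Fix $L,\varepsilon>0$, and put $a=1/(1+\varepsilon^2)$. Let $k$ be even and $n=k+2$. In Steps 1–3, asymptotic notation refers to $k\to\infty$ with the other parameters fixed.

Let $\Sigma$ be the sphere of radius $\sqrt k$ in $\mathbb R^k$, and define
$$
F(y)=L+k^{-1/2}\sum_{i=1}^k(-1)^i\varphi(y_i).
$$
Let $\theta(y)$ be the component of $\nabla F(y)$ orthogonal to $y$. On $\Sigma$ we have $\langle y,y'-y\rangle=-\|y'-y\|^2/2$. With $c=\|\varphi'\|_\infty+\|\varphi''\|_\infty$, Taylor's formula gives
$$
|F(y')-F(y)-\langle\theta(y),y'\rangle|\le\frac c{2\sqrt k}\|y'-y\|^2\qquad(y,y'\in\Sigma).\tag{12}
$$
Take $K=\{\gamma\}\times B$, where
$$
B=\{b\in\mathbb R^{k+1}:\langle b,(y,\varepsilon\sqrt k)\rangle\le F(y)_+\text{ for all }y\in\Sigma\}.
$$
Lemma 2 applies to this set.

Write $\xi=(\xi_0,\eta,\zeta)$ and $\eta=\lambda Y$, with $\lambda\ge0$ and $Y\in\Sigma$. Take $Y=\mathbf 1$ if $\eta=0$. Set $Z=F(Y)$ and $\theta=\theta(Y)$.

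We have $\mathbb E\lambda^2=1$, and $\lambda^2\to1$ in $L^1$. Hence $\max_i|g(Y_i)-g(\eta_i)|\to0$ in probability for every continuous compactly supported $g$. By the law of large numbers, $\|\nabla F(Y)\|^2\to v$ in probability. The radial component $k^{-1}\sum_i(-1)^iY_i\varphi'(Y_i)$ tends to zero because the signs alternate. Thus $\|\theta\|^2$ is bounded and tends to $v$ in probability.

The law of $Y$ is invariant under swapping coordinates $2j-1$ and $2j$. So $Z-L$ is distributed as a sum of independent random signs with coefficients $k^{-1/2}(\varphi(Y_{2j})-\varphi(Y_{2j-1}))$, the signs being independent of $Y$. The coefficients are $O(k^{-1/2})$, and the sum of their squares tends to $\sigma^2$ in probability. Therefore $Z$ has bounded moments of every order and converges in law to $Z_\infty\sim\mathcal N(L,\sigma^2)$.

*Step 2: a lower bound on $U_\delta$.* Let $s=L/\kappa$ and
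$$
Y'=\frac{Y-s\theta}{\sqrt{1+s^2\|\theta\|^2/k}}\in\Sigma,\qquad r=a\lambda\,(Y',\varepsilon\sqrt k).
$$
Then
$$
\|r\|^2=a\lambda^2k,\qquad\langle Y,Y'\rangle\ge k-\tfrac12s^2\|\theta\|^2,\qquad h_B(r)\le a\lambda F(Y')_+ .
$$
By (12), $F(Y')=Z-s\|\theta\|^2+O(k^{-1/2})$. Using $r$ as a test vector in (3) for $B$, we get
$$
\mathbb E\Phi(\xi,t)\ge1+\gamma^2t^2+ak-as^2\,\mathbb E\lambda^2\|\theta\|^2-2at\,\mathbb E\lambda F(Y')_+ .
$$
Minimizing over $t$ gives
$$
U_\delta\ge1+ak-as^2v-\frac{a^2}{\gamma^2}\big(\mathbb E(Z_\infty-sv)_+\big)^2-o(1).\tag{13}
$$

*Step 3: an upper bound on $\delta$.* Let a bar denote clipping to $[L/2,2L]$. Set
$$
t=\frac{\bar Z}\kappa,\qquad\mu=a\varepsilon^2\lambda-\frac{\varepsilon\zeta}{\sqrt k},\qquad q=\Big(t\theta+\mu Y,\ \frac{tZ-\mu k}{\varepsilon\sqrt k}\Big).
$$
For $y\in\Sigma$,
$$
\langle q,(y,\varepsilon\sqrt k)\rangle=t\big(Z+\langle\theta,y\rangle\big)-\tfrac\mu2\|y-Y\|^2 .
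$$
By (12), $q\in tB$ whenever $\mu\ge ct/\sqrt k$.

The complementary event is $a\varepsilon^2\|\eta\|<ct+\varepsilon\zeta$, and its probability tends to zero. On that event $d_{\mathcal C}^2(\xi)\le\|\xi\|^2=O(1+\xi_0^2+\zeta^2)$, so it contributes $o(1)$ to $\delta$. Hence $\delta\le\mathbb E\|\xi-(\gamma t,q)\|^2+o(1)$.

Since $1-a\varepsilon^2=a$, the squared norm equals
$$
(\xi_0-\gamma t)^2+t^2\|\theta\|^2+(a\lambda\sqrt k+\varepsilon\zeta)^2+\Big(a\varepsilon\lambda\sqrt k-\frac{tZ}{\varepsilon\sqrt k}\Big)^2 .
$$
The variables $\xi_0$ and $\zeta$ are centered and independent of $\eta$. Taking expectations,
$$
\delta\le1+ak+\varepsilon^2-\kappa^{-1}\,\mathbb E\big[2a\bar Z_\infty Z_\infty-\bar Z_\infty^2\big]+o(1).\tag{14}
$$

*Step 4: the limits.* Subtract (14) from (13), let $k\to\infty$, and then let $\varepsilon\to0$. This gives
$$
W_\infty\ge\frac{\sigma^2+L^2-\mathbb E(Z_\infty-\bar Z_\infty)^2}\kappa-s^2v-\frac{\big(\mathbb E(Z_\infty-sv)_+\big)^2}{\gamma^2}.
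$$
The normal variable $Z_\infty-sv$ has mean $s\gamma^2=L\gamma^2/\kappa$ and fixed variance. As $L\to\infty$, the effects of the clipping and of the positive part are exponentially small. Since $s^2(v+\gamma^2)=L^2/\kappa$, the right side tends to $\sigma^2/\kappa$. This proves (11). Letting $\gamma\to0$ and varying $\varphi$ gives $W_\infty\ge C_P(X)$. ∎
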